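\documentclass[11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\calclayout

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{assu}[theo]{Assumption}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title[Exact Conditions for Bootstrapping Covariance Operators]{Exact Conditions for Bootstrapping Covariance Operators under Summable Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider stationary functional time series with finite second moments and summable mixing and approximation coefficients. For their empirical covariance operator we prove a dichotomy in Hilbert-Schmidt norm. If the tensor squares have finite variance and finite long run variance, then the central limit theorem, its sequential version and both block bootstrap analogues hold, for all block lengths $p\to\infty$, $p=o(n)$. Otherwise the rescaled estimation error and its bootstrap version tend to infinity in probability. The proof rests on positivity of the tensor squares. Summability cannot be relaxed: for every nonincreasing nonsummable rate we construct a time series which satisfies the sequential limit theorem, while the bootstrap diverges for all slowly growing block lengths.
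\end{abstract}

\maketitle

\section{Introduction}

\subsection{Literature overview}

Sharipov and Wendler \cite{SW} proved four theorems on the empirical covariance operator of a near epoch dependent functional time series: a central limit theorem, a sequential limit theorem, and a block bootstrap version of each. They regard the tensor squares of the observations as a time series in a Hilbert space and apply the results of \cite{DSW,STW}. This requires $4+\delta$ moments, $8+\delta$ moments in the sequential case, and three different sets of dependence conditions. Sufficient conditions for other bootstrap methods were given by Pilavakis, Paparoditis and Sapatinas \cite{PPS} and by Rademacher, Kreiss and Paparoditis \cite{RKP}.

For general strongly mixing sequences, the best sufficient condition for asymptotic normality in terms of the mixing rate and the marginal distribution is that of Doukhan, Massart and Rio \cite{DMR}. It was extended to Hilbert spaces by Merlev\`ede, Peligrad and Utev \cite{MPU}; see Bradley \cite{B97} for its optimality. It is not a necessary condition, and outside of it the various limit theorems separate. Linear growth of the variance does not give the expected normal limit, however fast the mixing is (Herrndorf \cite{H}, see also Bradley \cite{B85}). The central limit theorem does not imply the sequential one (Giraudo and Voln\'y \cite{GV}). Under dependence, the bootstrap mean can be asymptotically normal when the sample mean is not (Peligrad \cite{P}), in contrast to the independent case (Gin\'e and Zinn \cite{GZ}).

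The closest exact results we know concern real-valued sequences. Denker \cite{De} characterized the central limit theorem under strong mixing, with normalization by the standard deviation, through uniform integrability of the squared normalized sums. Radulovi\'c \cite{R} showed that this limit theorem implies consistency of the moving block bootstrap. For Markov chains there is a criterion in terms of regeneration cycles, see Chen \cite{C}.

We will show that the four theorems of \cite{SW} do not separate as long as the dependence coefficients are summable. All four are then equivalent to one condition on fourth moments, and if it fails, the rate $n^{-1/2}$ is not attained along any subsequence. We also show that summability is the exact limit for this statement. The remainder of this section fixes the notation. Section \ref{sec2} contains the dichotomy, Section \ref{sec3} the examples, and Section \ref{sec4} the proofs.

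\subsection{Hilbert-Schmidt operators}

Consider a stationary sequence $(X_t)_{t\in\Z}$ in a real separable Hilbert space $H$ with $E\|X_0\|^2<\infty$ and mean $\mu$. For operators, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ always refer to the Hilbert-Schmidt space $H\otimes H$. Put
\[
Y_t=(X_t-\mu)\otimes(X_t-\mu),\qquad V=EY_0,\qquad S_n=Y_1+\dots+Y_n,
\]
\[
\hat V_n=\frac1n\sum_{i=1}^n(X_i-\bar X_n)\otimes(X_i-\bar X_n),\qquad
W_n(t)=\frac{[nt]}{\sqrt n}\big(\hat V_{[nt]}-V\big),\quad t\in[0,1].
\]
We write $\cov(A,B)=E\langle A,B\rangle-\langle EA,EB\rangle$ and $\var A=\cov(A,A)$. If $E\|X_0\|^4<\infty$, then
\[
\sigma_n^2:=\frac{\var S_n}{n}=\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)\Big(E\langle X_0-\mu,X_h-\mu\rangle^2-\|V\|^2\Big).
\]
What distinguishes $(Y_t)$ from a general sequence in a Hilbert space is that its values are positive semidefinite. Any two such operators satisfy
\begin{equation}\label{pos}
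\langle A,B\rangle\ge0,\qquad\text{and hence}\qquad \|A+B\|^2\ge\|A\|^2+\|B\|^2 .
\end{equation}

\subsection{Dependence conditions}

Let $X_t=f((\xi_{t+i})_{i\in\Z})$ be a functional of a stationary sequence $(\xi_t)$, and let $\F_a^b=\sigma(\xi_a,\dots,\xi_b)$. With $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|$, the strong mixing coefficients are $\alpha_m=\alpha(\F_{-\infty}^0,\F_m^\infty)$. They are bounded by the coefficients $\beta_m$ of absolute regularity. For an integrable functional $(Z_t)$ let
\[
d_m(Z)=\inf\big\{E\|Z_0-A\|:\ A\text{ is }\F_{-m}^m\text{-measurable}\big\},\qquad d_m=d_m(X)+d_m(Y).
\]

\begin{assu}\label{A}
$E\|X_0\|^2<\infty$ and $\sum_{m=1}^\infty(\alpha_m+d_m)<\infty$.
\end{assu}

If $(X_t)$ itself is mixing, we can take $\xi_t=X_t$ and $d_m=0$. If $(X_t)$ is $L_2$-near epoch dependent with mean squared approximation errors $a_m$, then $d_m\le C\sqrt{a_m}$ by \cite[Lemma 4.2]{SW}. So the hypotheses of each of the four theorems in \cite{SW} imply Assumption \ref{A}.

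\subsection{Bootstrap}

By a \emph{block length sequence} we mean any deterministic integers $p=p_n$ with $p\to\infty$ and $p/n\to0$. Let $k=[n/p]$. The bootstrap sample $X_1^\star,\dots,X_{kp}^\star$ consists of $k$ independent uniform draws from the blocks $(X_{(i-1)p+1},\dots,X_{ip})$, $i\le k$. With its mean $\bar X^\star$, put
\[
W_n^\star(t)=\frac1{\sqrt{kp}}\sum_{i=1}^{[kpt]}\Big((X_i^\star-\bar X^\star)\otimes(X_i^\star-\bar X^\star)-\hat V_n\Big).
\]
Thus $W_n^\star(1)$ is the bootstrap version of $W_n(1)=\sqrt n(\hat V_n-V)$. The symbol $\Rightarrow^\star$ stands for weak convergence, in probability, of the conditional distribution given the data. Other statements about bootstrap variables refer to the joint probability, unless we say otherwise.

\section{Main results}\label{sec2}

\subsection{Limit theorems}

\begin{theo}\label{T1}
Under Assumption \ref{A}, the following conditions are equivalent:
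\begin{enumerate}
\item[(C1)] $E\|X_0\|^4<\infty$ and $\liminf_{n\to\infty}\sigma_n^2<\infty$;
\item[(C2)] $\sum_{n=1}^\infty P(\|S_n\|>Kn)<\infty$ for some $K<\infty$.
\end{enumerate}
If they hold, then $W_n\Rightarrow W$ in $D_{H\otimes H}[0,1]$. Here $W$ is a possibly degenerate Brownian motion, and the covariance operator $C_\infty$ of $W(1)$ is given by
\[
\langle C_\infty x,y\rangle=\lim_{n\to\infty}n^{-1}\cov\big(\langle S_n,x\rangle,\langle S_n,y\rangle\big).
\]
If they fail, then for every deterministic sequence $(v_n)$ in $H\otimes H$
\[
\sqrt n\,\|\hat V_n-v_n\|\to\infty\qquad\text{in probability}.
\]
\end{theo}

For independent real observations, the equivalence of (C1) and (C2) goes back to Hsu and Robbins \cite{HR} and Erd\H{o}s \cite{E}.

The theorem is false for summands without a sign, and thus for a cross covariance operator taken alone. Indeed, adding $\zeta_t-\zeta_{t-1}$ to Gaussian white noise, with independent integrable $\zeta_t$ of infinite variance, preserves the central limit theorem and makes the variance infinite. For positive summands, an excess of size $m$ can only be compensated over a time span of order at least $m$. The idea of the proof is that summable dependence leaves too little room for this.

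Condition (C2) is monotone in the summands, which has useful consequences.

\begin{cor}\label{Cor}
Let Assumption \ref{A} hold.
\begin{enumerate}
\item If the real sequence $\sqrt n(\tr\hat V_n-\tr V)$ is bounded in probability, then {\rm(C1)} holds.
\item If $H=H_1\oplus H_2$, then {\rm(C1)} holds for $(X_t)$ if and only if it holds for each of its two components.
\end{enumerate}
\end{cor}

So, for a pair of time series satisfying Assumption \ref{A}, limit theorems for the two covariance operators imply one for the cross covariance operator. If $\sum(\alpha_m+\sqrt{a_m})<\infty$, this applies to $(X_t,X_{t+h})$, and the limit theorem at lag $0$ implies the one at every fixed lag $h$.

\subsection{Bootstrap consistency}

The same condition decides the behavior of the bootstrap, whatever the block length.

\begin{theo}\label{T2}
Let Assumption \ref{A} hold and let $(p_n)$ be any block length sequence. If {\rm(C1)} holds, then $W_n^\star\Rightarrow^\star W$, with $W$ as in Theorem \ref{T1}. If {\rm(C1)} fails, then $\|W_n^\star(1)\|\to\infty$ in probability.
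\end{theo}

Under Assumption \ref{A}, the conclusions of Theorems 2.1, 2.2, 2.4 and 2.5 of \cite{SW} are therefore equivalent. All of them follow as soon as $\|W_n(1)\|$, or $\|W_n^\star(1)\|$ for one block length sequence, is bounded in probability along a subsequence.

In particular, the hypotheses of \cite[Theorem 2.1]{SW} suffice for all four conclusions. Neither $8+\delta$ moments nor the further restrictions on the block length in \cite[Assumption 2.3]{SW} are needed. Every other sufficient condition for one of the four conclusions, within Assumption \ref{A}, implies (C1).

\section{Examples}\label{sec3}

\subsection{Nonsummable dependence}

We say that $(X_t)$ \emph{has rate} $(r_m)$ if two things hold for all $m\ge1$: its own coefficients of absolute regularity satisfy $\beta_m\le r_m$, and it is a functional of an i.i.d.\ sequence with $d_m\le r_m$. An example of this kind tests both halves of the series in Assumption \ref{A}.

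\begin{theo}\label{T3}
There are centered, real-valued stationary sequences with the following properties.
\begin{enumerate}
\item Let $(r_m)$ be any positive nonincreasing sequence with $\sum r_m=\infty$. There is a sequence with rate $(r_m)$ and $EX_0^4<\infty$ for which $W_n$ converges to a standard Brownian motion, and there are $\bar p_n\to\infty$ such that $|W_n^\star(1)|\to\infty$ in probability for every block length sequence with $p_n\le\bar p_n$.
\item There is a sequence with rate $(1/m)$ and all moments finite for which $W_n$ converges to a standard Brownian motion, while $|W_n^\star(1)|\to\infty$ in probability for every block length sequence with $p_n=O(n^{\kappa})$ for some $\kappa<1/2$.
\item There is a sequence with rate $(1/m)$ and $EX_0^2<\infty$ for which $W_n(1)$ is asymptotically standard normal, but $W_n$ does not converge to a Brownian motion.
\end{enumerate}
\end{theo}

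By the first part, no nonsummable monotone bound on $\alpha_m$, or on $d_m$, gives the equivalence of the four conclusions. This optimality refers to $\alpha_m$ and $d_m$. We do not claim it for the sufficient condition $\sum\sqrt{a_m}<\infty$.

\subsection{Dimension reduction}

Condition (C1) is equivalent neither to the limit theorem for the trace nor to the limit theorems for all finite-dimensional projections.

\begin{theo}\label{T4}
There are two centered stationary sequences in $\ell^2$, both with $E\|X_0\|^4<\infty$ and $\beta_m=O(m^{-2})$, such that:
\begin{enumerate}
\item the first satisfies {\rm(C1)}, but $\sqrt n\,|\tr\hat V_n-\tr V|\to\infty$ in probability;
\item the second violates {\rm(C1)}, but all its finite-dimensional projections satisfy {\rm(C1)}.
\end{enumerate}
\end{theo}

\section{Proofs}\label{sec4}

\subsection{Auxiliary results}

In this and the next subsection, Assumption \ref{A} is in force, and $\mu=0$ without loss of generality. Let $\D=\{1,2,4,\dots\}$, $\nu=1+E\|X_0\|^2$, $\alpha_0=1$ and $\gamma_m=\alpha_{[m/3]}+d_{[m/3]}$. As $(\gamma_m)$ is nonincreasing and summable, we have $m\gamma_m\to0$ and $\sum_{m\in\D}m\gamma_m<\infty$. We can therefore fix integers $g_n\to\infty$ with
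\begin{equation}\label{gap}
g_n=o(\sqrt n),\qquad \sqrt n\,\gamma_{g_n}\to0 .
\end{equation}
A prime denotes an independent copy. Let $\pi_rx=x\min\{1,r/\|x\|\}$ be the projection onto the ball of radius $r$. Both $\pi_r$ and $\mathrm{id}-\pi_r$ are $1$-Lipschitz. For a functional $(Z_t)$ put $Z_t^{(h)}=E[Z_t\mid\F_{t-h}^{t+h}]$. Then $E\|Z_0-Z_0^{(h)}\|\le2d_h(Z)$ and $d_m(Z^{(h)})\le d_m(Z)$.

The first three lemmas are versions of standard inequalities.

\begin{lem}\label{Lcov}
Let $d_j(Z)\le d_j$ for all $j$, and let $I,J$ be intervals of $m$ integers with $\min J-\max I\ge l$. Let $f,g$ be functions of $m$ arguments with values in a separable Hilbert space, bounded by $M$ and $\Lambda$-Lipschitz for the norm $\sum_t\|z_t\|$. Then
\[
\big|\cov\big(f((Z_t)_{t\in I}),g((Z_t)_{t\in J})\big)\big|\le C(M^2+M\Lambda m)\gamma_l
\]
with an absolute constant $C$. For $l\le2$ this holds for any position of $I$ and $J$.
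\end{lem}

\begin{proof}
Replacing $Z$ by $Z^{(h)}$ with $h=[l/3]$ changes the covariance by at most $8M\Lambda md_h$. Now use the inequality $|\cov(A,B)|\le C\alpha(\sigma(A),\sigma(B))\|A\|_\infty\|B\|_\infty$ for Hilbert space valued variables, due to Dehling and Philipp \cite{DP}. For $l\le2$ we have $\gamma_l\ge1$.
\end{proof}

\begin{lem}[Ottaviani inequality]\label{Lott}
Let $(D_i)$ be stationary with partial sums $U_j$, and let $\alpha(\sigma(D_i,i\le j),\sigma(D_i,i\ge j+2))\le a$ for all $j$. Then
\[
\Big(1-\max_{j\le l}P(\|U_j\|>x)\Big)P\Big(\max_{j\le l}\|U_j\|>3x\Big)\le P(\|U_l\|>x)+P\Big(\max_{i\le l}\|D_i\|>x\Big)+la .
\]
\end{lem}

\begin{proof}
Let $\tau$ be the first $j$ with $\|U_j\|>3x$. On each of the disjoint events $\{\tau=j\}\cap\{\|D_{j+2}+\dots+D_l\|\le x\}$, $j\le l$, we have $\|U_l\|>x$ or $\max_{i\le l}\|D_i\|>x$. The probability of each event factorizes up to an error $a$.
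\end{proof}

We measure concentration by $\Phi(A)=E\exp(-\|A-A'\|^2/2)$. Note that
\begin{equation}\label{conc}
\sup_vP(\|A-v\|\le R)^2\le e^{2R^2}\Phi(A),\qquad|\Phi(A)-\Phi(B)|\le2E\|A-B\| .
\end{equation}

\begin{lem}[Kolmogorov-Rogozin inequality]\label{Lrog}
Let $A_1,\dots,A_{r+1}$ be random elements of a separable Hilbert space with $\alpha(\sigma(A_1,\dots,A_i),\sigma(A_{i+1}))\le a$ for $i\le r$. Suppose that $A_1,\dots,A_r$ have the same distribution and $P(\|A_1-A_1'\|>s)>\eta$. Then
\[
\Phi(A_1+\dots+A_{r+1})\le C(1+1/s)(\eta r)^{-1/2}+32ra
\]
with an absolute constant $C$.
\end{lem}

\begin{proof}
By projection and dominated convergence, we may assume that the dimension is finite. Then $\Phi(A)$ is the mean of $|Ee^{i\langle u,A\rangle}|^2$ over a standard normal vector $u$. The characteristic function of the sum differs by at most $16ra$ from the product of those of the summands. So its squared modulus is at most $\varphi(u)^r+32ra$, where $\varphi(u)=E\cos\langle u,D\rangle\ge0$ and $D=A_1-A_1'$. By Jensen's inequality,
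\[
\varphi(u)^r\le E\Big[\big(1-\eta(1-|\cos\langle u,D\rangle|)\big)^r\,\Big|\,\|D\|>s\Big].
\]
For fixed $D$ with $\|D\|>s$, the variable $\langle u,D\rangle$ modulo $\pi$ has a density bounded by $1+1/s$. Finally, $\int_{-\pi/2}^{\pi/2}(1-\eta(1-\cos x))^rdx\le C(\eta r)^{-1/2}$.
\end{proof}

The next lemma is deterministic. It combines \eqref{pos} with a Whitney decomposition and a stopping argument of Calder\'on-Zygmund type.

A \emph{dyadic interval} is a set $\{(i-1)m+1,\dots,im\}$ with $m\in\D$. Its \emph{parent} is the dyadic interval of length $2m$ containing it. Two dyadic intervals of equal length are \emph{neighbors} if they are equal or adjacent. For $n\in\D$, let $\mathcal R$ be the set of ordered pairs $(I,J)$ of dyadic subintervals of $[1,n]$ with a common length $m$, whose parents are neighbors and which, if $m\ge2$, are not neighbors themselves.

Every $I$ has at most six partners $J$. For each dyadic $Q\subset[1,n]$, the sets $I\times J$ with $(I,J)\in\mathcal R$ and $I,J\subset Q$ partition $Q\times Q$. Indeed, for a point $(s,t)$, the number $2m$ must be the least length $\ge2$ at which the dyadic intervals containing $s$ and $t$ are neighbors.

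Given positive semidefinite $z_1,\dots,z_n$ and $K>0$, put $z_I=\sum_{t\in I}z_t$ and $\bar z_I=\pi_{K|I|}z_I$. A dyadic $I\subset[1,n]$ is \emph{$K$-heavy} if $\|z_I\|>K|I|$. Define
\[
N(K)=\sum_{I\ K\text{-heavy}}|I|^2,\qquad
\Gamma=\sum_I|I|\,\|z_I-\bar z_I\|,\qquad
\Delta=\sum_{(I,J)\in\mathcal R}\big(\langle z_I,z_J\rangle-\langle\bar z_I,\bar z_J\rangle\big).
\]

\begin{lem}\label{Ldet}
If $[1,n]$ is not $K$-heavy, then
\[
\Gamma\le8KN(K)\qquad\text{and}\qquad\tfrac32K^2N(2K)\le\Delta\le48K^2N(K).
\]
\end{lem}

\begin{proof}
By \eqref{pos}, an interval $Q$ whose parent is not $K$-heavy satisfies $\|z_Q\|\le2K|Q|$. This applies to the maximal $K$-heavy intervals. For such $Q$, by \eqref{pos} and the Cauchy-Schwarz inequality,
\[
\sum_{I\subset Q}|I|\,\|z_I\|\le\sum_{m\in\D,\,m\le|Q|}m\sqrt{|Q|/m}\,\|z_Q\|\le4|Q|\,\|z_Q\|\le8K|Q|^2 .
\]
Only $K$-heavy intervals contribute to $\Gamma$, so the first bound follows.

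Each summand of $\Delta$ is nonnegative by \eqref{pos}, and it is at least $\langle z_I,z_J\rangle-K^2|I||J|$. So the pairs inside a maximal $2K$-heavy interval $Q$ contribute at least $\|z_Q\|^2-K^2|Q|^2\ge3K^2|Q|^2$. These intervals are disjoint and $\sum_{I\subset Q}|I|^2\le2|Q|^2$. This gives the lower bound.

If the summand for $(I,J)$ is not zero, then $I$ or $J$ is $K$-heavy. Let $Q$ be a longest $K$-heavy interval containing one of them. At the cost of a factor $2$, assume $I\subset Q$. Let $\tilde Q\supset J$ be the dyadic interval of length $|Q|$. The parents of $Q$ and $\tilde Q$ are neighbors, and neither is $K$-heavy. Hence there are at most six possible $\tilde Q$ for each $Q$, and the pairs assigned to $(Q,\tilde Q)$ contribute at most $\langle z_Q,z_{\tilde Q}\rangle\le4K^2|Q|^2$.
\end{proof}

Let $\mathcal P$ be the class of stationary functionals $(Y_t)$ of $(\xi_t)$ with positive semidefinite values, $E\|Y_0\|\le\nu$ and $d_m(Y)\le d_m$ for all $m$. It contains the tensor squares, and with $Y$ it contains $Y^{(h)}$ and $Y-\pi_MY$. In the next two lemmas, $Y$ is any member of $\mathcal P$, with partial sums $S_n$ and $S_I=\sum_{t\in I}Y_t$. Put
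\[
\varrho_m(K)=P(\|S_m\|>Km),\qquad F_q(K)=\sum_{m\in\D,\,m\le q}m\varrho_m(K),\qquad F(K)=\sup_qF_q(K).
\]
By \eqref{pos}, $\varrho_m(2K)\le\varrho_n(K)$ for $m\le n\le2m$. So (C2) holds if and only if $F(K)<\infty$ for some $K$. Constants $C_K$ depend only on $K$, $\nu$ and $(\gamma_m)$.

\begin{lem}\label{Lvar}
Let $Y\in\mathcal P$.
\begin{enumerate}
\item For every $K>0$,
\[
\sup_n\frac{\var S_n}n\le C_K\Big(F(K)+\sum_{m\in\D}m\min\{\gamma_m,E\|Y_0\|\}\Big).
\]
\item Let $q\le n$ be in $\D$ and $T=\sum_Q\pi_{Kq}S_Q$, where $Q$ runs through the dyadic subintervals of $[1,n]$ of length $q$. If $K\ge2^{19}\nu$, then
\[
K^2F_q(2K)\le\frac{\var T}n+C_K\big(1+q\varrho_q(K)\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: a variance formula.} Define $T$ as in (2), for any $K>0$. For $t\in Q$ put $Z_t=Y_t\min\{1,Kq/\|S_Q\|\}$, so that $T=\sum_{t\le n}Z_t$. No interval of length at least $q$ is $K$-heavy for $Z$, and we apply Lemma \ref{Ldet} to $z=Z$. Since $\var T=\sum_{\mathcal R}\cov(Z_I,Z_J)$,
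\[
\var T=E\Delta+\sum_{\mathcal R}\cov(\bar Z_I,\bar Z_J)-\sum_{\mathcal R}\big(\langle EZ_I,EZ_J\rangle-\langle E\bar Z_I,E\bar Z_J\rangle\big).
\]
As $\|EZ_I\|$ and $\|E\bar Z_I\|$ are at most $\nu|I|$, the last sum is bounded in modulus by $12\nu E\Gamma\le96\nu K\,EN(K)$. Moreover $\|Z_I\|\le\|S_I\|$, and for $I\subset Q$ we have $Z_I=S_I$ unless $\|S_Q\|>Kq$. Hence
\begin{equation}\label{EN}
EN(K)\le nF_q(K),\qquad EN(2K)\ge n\big(F_q(2K)-2q\varrho_q(K)\big).
\end{equation}

Consider a pair in $\mathcal R$ of length $m$. If $m\ge q$, then $\bar Z_I=\sum_{Q\subset I}\pi_{Kq}S_Q$ is a $1$-Lipschitz function of $(Y_t)_{t\in I}$ bounded by $Km$. Lemma \ref{Lcov} and the trivial bound $2Km\,E\|S_m\|$ give
\[
|\cov(\bar Z_I,\bar Z_J)|\le C_Km^2\min\{\gamma_m,E\|Y_0\|\}.
\]
If $m<q$, the same bound holds for $\cov(\pi_{Km}S_I,\pi_{Km}S_J)$, and this differs from $\cov(\bar Z_I,\bar Z_J)$ by at most $8K^2m^2\varrho_q(K)$. There are at most $6n/m$ pairs of length $m$. Thus
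\begin{equation}\label{key}
\frac{|\var T-E\Delta|}n\le96\nu KF_q(K)+C_K\Big(q\varrho_q(K)+\sum_{m\in\D}m\min\{\gamma_m,E\|Y_0\|\}\Big).
\end{equation}

\emph{Step 2: proof of (1).} Assume $F(K)<\infty$ and let $n\in\D$. For $q=n$, Lemma \ref{Ldet}, \eqref{EN} and \eqref{key} give the asserted bound for $\var(\pi_{Kn}S_n)/n$. It remains to bound the mean of $\zeta=\|S_n\|^21\{\|S_n\|>Kn\}$.

Take $\tilde n>n$ in $\D$ and consider $z=Y$ on $[1,\tilde n]$. If $[1,\tilde n]$ is not $K$-heavy, then by \eqref{pos}
\[
\sum_{|I|=n,\ I\ K\text{-heavy}}\|S_I\|^2\le\sum_{Q\text{ maximal }K\text{-heavy}}\|S_Q\|^2\le4K^2N(K).
\]
Taking expectations, we get $E\min\{\zeta,c\}-c\varrho_{\tilde n}(K)\le4K^2nF(K)$ for all $c>0$. Let $\tilde n\to\infty$ and then $c\to\infty$. This yields $E\zeta\le4K^2nF(K)$ and proves (1) for $n\in\D$. For general $n$, use the binary expansion of $n$ and the triangle inequality in $L_2$.

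\emph{Step 3: comparison of the thresholds $K$ and $2K$.} Let $K\ge2^{19}\nu$. Let $\psi$ be $0$ on $[0,K/2]$, $1$ on $[K,\infty)$ and linear in between. Put $\chi(x)=\min\{1,4x/K\}$ and $u_m=E\psi(\|S_m\|/m)\ge\varrho_m(K)$.

Split $[1,32m]$ into intervals $I_1,\dots,I_{32}$ of length $m$. Let $x_i=\|S_{I_i}\|/m$ and $x=\|S_{32m}\|/(32m)$, so that $x\le\frac1{32}\sum_ix_i$. Suppose that $x>K/2$ and that the largest value $x_i$ is at most $2K$. Then $x_j>K/4$ for some $j$ with $|i-j|\ge2$, because otherwise $x\le6K/32+K/4<K/2$. So in all cases
\[
\psi(x)\le\sum_i1\{x_i>2K\}+\sum_{|i-j|\ge2}\psi(x_i)\chi(x_j).
\]
By Lemma \ref{Lcov} and $E\chi(x_j)\le4\nu/K$,
\[
u_{32m}\le32\varrho_m(2K)+2^{12}\nu u_m/K+C_K\gamma_m .
\]
Multiply by $32m$ and sum. For $u=\sum_{m\in\D,m\le q}mu_m$ this gives $u\le31+2^{10}F_q(2K)+u/4+C_K$. Therefore
\begin{equation}\label{doub}
F_q(K)\le2^{11}F_q(2K)+C_K .
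\end{equation}

\emph{Step 4: proof of (2).} By Lemma \ref{Ldet} and \eqref{EN}--\eqref{doub},
\[
\frac{\var T}n\ge\Big(\frac32K^2-96\cdot2^{11}\nu K\Big)F_q(2K)-C_K\big(1+q\varrho_q(K)\big),
\]
and the first bracket is at least $K^2$.
\end{proof}

\begin{lem}\label{Lconv}
Let $Y\in\mathcal P$ and $\epsilon=10^{-4}$. Suppose that for some $R$ and infinitely many $n$
\[
\max_{j\le n}P\big(\|S_j-S_j'\|>R\sqrt n\big)\le\epsilon/2 .
\]
Then $F(K)<\infty$ for some $K$.
\end{lem}

\begin{proof}
After doubling $R$, we may assume that $n=q^2$ with $q\in\D$. Let $h=[q/3]$ and let $B_1,B_2,\dots$ be the sums of $Y^{(h)}$ over consecutive blocks of length $q$. For $l\ge1$, the mixing coefficient between $(B_i)_{i\le j}$ and $(B_i)_{i>j+l}$ is at most $\gamma_{lq}$. Also $E\sum_{t\le n}\|Y_t-Y_t^{(h)}\|\le2q^2\gamma_q=o(q)$. So, after enlarging $R$ again, there are infinitely many $q$ with $q\gamma_q\le\epsilon$ and
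\begin{equation}\label{sym}
P\Big(\Big\|\sum_{i\le j}(B_i-B_i')\Big\|>Rq\Big)\le\epsilon\qquad(j\le q).
\end{equation}
Fix such a $q\ge4$. By Fubini's theorem, there are deterministic $x_0=0,x_1,\dots,x_q$ with $P(\|\sum_{i\le j}B_i-x_j\|>Rq)\le\epsilon$. Put $K=\max\{2^{19}\nu,6R+6\nu\}$, $A_i=\{\|B_i\|>Kq\}$ and $\varrho=P(A_1)$.

\emph{Step 1: large blocks are rare.} For $2\le i\le q/2$ consider the events
\[
\Omega_0=\Big\{\Big\|\sum_{j\le q}B_j-x_q\Big\|\le Rq\Big\},\qquad
\Omega_1=\Big\{\Big\|\sum_{j\le i-2}B_j-x_{i-2}\Big\|\le Rq\Big\},
\]
\[
\Omega_2=\Big\{\Big\|\sum_{j=i+2}^qB_j-x_{q-i-1}\Big\|\le Rq\Big\}.
\]
Each has probability at least $1-\epsilon$. On their intersection, $M=B_{i-1}+B_i+B_{i+1}$ lies in a fixed ball of radius $3Rq$. By Markov's inequality, $P(\|M\|\le6\nu q)\ge1/2$, so this ball contains a point of norm at most $6\nu q$. Hence, by \eqref{pos}, $\|B_i\|\le\|M\|\le Kq$ on the intersection. It follows that
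\[
P(A_i\cap\Omega_0)\le P(A_i\cap\Omega_1^c)+P(A_i\cap\Omega_2^c)\le2\epsilon\varrho+2\gamma_q .
\]
For $l\le q/4$ we obtain
\[
1-(1-\varrho)^l-l\gamma_q\le P(A_2\cup A_4\cup\dots\cup A_{2l})\le\epsilon+2\epsilon l\varrho+2l\gamma_q ,
\]
and so $1-e^{-l\varrho}\le2\epsilon+2\epsilon l\varrho$. Thus $l\varrho\le1$ implies $l\varrho\le8\epsilon$, which in turn implies $(l+1)\varrho\le1$. Induction from $l=1$ gives $q\varrho\le32\epsilon$.

\emph{Step 2: the truncated sum has variance $O(n)$.} We adapt the argument of Hoffmann-J{\o}rgensen. Let $D_i=\pi_{Kq}B_i-\pi_{Kq}B_i'$, with partial sums $U_j$. Then $\|D_i\|\le b:=2Kq$. The mixing coefficients of $(D_i)$ are at most twice those of $(B_i)$, see \cite[Section 5]{B05}. By \eqref{sym} and Step 1, $P(\|U_j\|>b)\le65\epsilon$ for $j\le q$. Put $G(l)=P(\max_{j\le q}\|U_j\|>lb)$. Lemma \ref{Lott} gives $G(3)\le1/100$.

Let $l\ge3$ and let $\tau$ be the first $j$ with $\|U_j\|>lb$. If $(i-1)l<\tau\le il$, then $\|U_j\|\le3lb$ for all $j\le(i+1)l$. So the maximum can exceed $4lb$ only if $(i+1)l<q$ and
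\[
\max_{(i+1)l<j\le q}\|U_j-U_{(i+1)l}\|>3b .
\]
This event has probability at most $G(3)$, and $l$ blocks separate it from $\{(i-1)l<\tau\le il\}$. Summation over $i$ gives
\[
G(4l)\le G(l)/100+2(q/l)\gamma_{lq}.
\]
The sum $s=\sum_{l\ge1}lG(l)$ is finite, because $G(q)=0$. By monotonicity of $G$ and of $(\gamma_m)$,
\[
s\le66+18\sum_{l\ge3}lG(4l)\le66+0.18s+36\sum_{m\ge1}\gamma_m .
\]
So $s$ is bounded uniformly in $q$, and
\[
2\var\Big(\sum_{i\le q}\pi_{Kq}B_i\Big)=E\|U_q\|^2\le b^2(1+3s)\le C_Kn .
\]

\emph{Step 3.} Lemma \ref{Lvar}(2), applied to $Y^{(h)}$, now shows that
\[
\sum_{m\in\D,\,m\le q}mP\big(\|Y_1^{(h)}+\dots+Y_m^{(h)}\|>2Km\big)\le C_K
\]
for infinitely many $q$. As $Y_t^{(h)}\to Y_t$ in $L_1$, Fatou's lemma gives $F(2K)\le C_K$.
\end{proof}

The last lemma deals with the estimated mean. Let $\Sigma_j=\sum_{t\le j}X_t$ and $\Sigma_j^\star=\sum_{t\le j}X_t^\star$.

\begin{lem}\label{Lmean}
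We have $E\|\bar X_n\|+E\|\bar X^\star\|=o(n^{-1/4})$. If $E\|X_0\|^4<\infty$, then also
\[
E\max_{j\le n}\|\Sigma_j\|^2/j=o(n^{1/2}),\qquad E\max_{j\le kp}\|\Sigma_j^\star\|^2=o(n^{3/2}).
\]
\end{lem}

\begin{proof}
For $M\ge1$, Lemma \ref{Lcov} gives $\var\sum_{t\le j}\pi_MX_t\le CM^2j$. Conditioning on the data, we deduce $\var\sum_{t\le kp}\pi_MX_t^\star\le2CM^2kp$. Each $X_t^\star$ has the distribution of $X_0$. So both means have expected norm at most
\[
CMn^{-1/2}+2M^{-1}E\big[\|X_0\|^21\{\|X_0\|>M\}\big].
\]
Take $M=\eta n^{1/4}$, let $n\to\infty$ and then $\eta\to0$.

With four moments, the $L_{4/3}$-norm of $X_0-\pi_MX_0$ is $O(M^{-2})$. By H\"older's inequality and Lemma \ref{Lcov}, $|\cov(X_0,X_l)|\le C(M^2\gamma_l+M^{-2})$ for all $M\ge1$. Hence $\cov(X_0,X_l)=o(l^{-1/2})$ and $s_m:=E\|\Sigma_m\|^2=o(m^{3/2})$. For $n\in\D$, the binary expansion of $j$ gives
\[
\Big(E\max_{j\le n}\|\Sigma_j\|^2\Big)^{1/2}\le\sum_{m\in\D,\,m\le n}(ns_m/m)^{1/2}=o(n^{3/4}).
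\]
Summing the resulting bounds for $\|\Sigma_j\|^2/j$ over the ranges $m/2<j\le m$, $m\in\D$, proves the second claim.

Finally, split $\Sigma_j^\star$ into the conditionally centered complete blocks, their conditional mean, and one incomplete block. The expected squared maxima of these parts are at most $4ks_p$ (by Doob's inequality), $s_{kp}$ and $kE\max_{j\le p}\|\Sigma_j\|^2$. All three are $o(n^{3/2})$.
\end{proof}

\subsection{Proofs of the main results}

From now on $Y_t=X_t\otimes X_t$ again, and $T_j=S_j-jV$. Note that
\begin{equation}\label{cent}
j\hat V_j=S_j-\Sigma_j\otimes\Sigma_j/j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Step 1: the lower bound.} Suppose that (C2) fails, and fix an integer $r$. Apply Lemma \ref{Lconv} with sample size $[n/(2r)]$ and $R=4\sqrt r$. For all large $n$, it provides $j\le n/(2r)$ with $P(\|S_j-S_j'\|>2\sqrt n)>\epsilon/2$.

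Divide $[1,n]$ into $r$ intervals of length $j$, each followed by a gap of length $g_n$, and one remaining interval. Let $A_1,\dots,A_{r+1}$ be the sums of $Y_t^{([g_n/3])}/\sqrt n$ over these $r+1$ intervals. By \eqref{gap}, the gaps and the approximation errors contribute $o(1)$ in $L_1$. In particular, $P(\|A_1-A_1'\|>1)>\epsilon/4$ for large $n$. Lemma \ref{Lrog} with $a=\gamma_{g_n}$ and \eqref{conc} give $\limsup_n\Phi(S_n/\sqrt n)\le Cr^{-1/2}$. As $r$ is arbitrary,
\begin{equation}\label{Phi}
\Phi(S_n/\sqrt n)\to0 .
\end{equation}
By \eqref{conc}, \eqref{cent} and Lemma \ref{Lmean}, $\sqrt n\|\hat V_n-v_n\|\to\infty$ in probability. By \eqref{conc} and Chebyshev's inequality, (C1) fails.

\emph{Step 2: the central limit theorem.} For the rest of the proof let $F(K)<\infty$. Lemma \ref{Lvar}(1) gives $\var S_n\le Cn$, and so (C1) holds.

Apply the same bound to $Y-\pi_MY\in\mathcal P$. Every term of the two series on its right-hand side tends to $0$ as $M\to\infty$. By \eqref{pos}, each is dominated by the corresponding term for $Y$. Therefore
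\[
\lim_{M\to\infty}\sup_n\frac1n\var\sum_{t\le n}(Y_t-\pi_MY_t)=0 .
\]
Now fix $M$. Let $\Pi_h$ be the projection onto the first $h$ vectors of an orthonormal basis of $H\otimes H$, and put $\tilde Y_t=\Pi_h(\pi_MY)_t^{(h)}$. The sequence $\pi_MY_t-\tilde Y_t$ is bounded by $2M$, has approximation constants at most $2d_m$, and tends to $0$ in $L_2$ as $h\to\infty$. By Lemma \ref{Lcov}, its covariance at lag $l$ is $O(\gamma_l)$ uniformly in $h$. By dominated convergence, we can therefore make $\sup_nn^{-1}\var\sum_{t\le n}(Y_t-\tilde Y_t)$ arbitrarily small by choosing $M$ and then $h$.

A bounded real stationary sequence with summable strong mixing coefficients satisfies the central limit theorem, with convergence of the variances \cite[Theorem 18.5.4]{IL}. Hence the centered and normalized sums of the finite-dimensional sequence $\tilde Y$ converge to a Gaussian law in the quadratic Wasserstein distance $\mathsf W_2$. So the laws of $T_n/\sqrt n$ form a Cauchy sequence for the complete metric $\mathsf W_2$. Their limit is a limit of centered Gaussian laws and is therefore centered Gaussian. Thus
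\begin{equation}\label{clt}
T_n/\sqrt n\Rightarrow\mathcal N(0,C_\infty),\qquad(\|T_n\|^2/n)_n\text{ is uniformly integrable},
\end{equation}
and $C_\infty$ has the stated form.

\emph{Step 3: the sequential limit theorem.} Take finitely many disjoint increments of $T_{[nt]}/\sqrt n$. Delete the first $g_n$ terms of each, and replace $Y$ by $Y^{([g_n/3])}$. This changes the increments by $o_P(1)$, and afterwards their joint characteristic function factorizes up to $O(\gamma_{g_n})$. By \eqref{clt}, the finite-dimensional distributions converge to those of $W$.

Fix $\eta,\theta>0$. Choose $q\in\D$ with $\eta\sqrt n/2<(K+\nu)q\le\eta\sqrt n$, and put $l=\lceil\theta n/q\rceil=O(q)$ and $h=[q/3]$. We know that $q\varrho_q(K)\to0$ and $q\gamma_q\to0$. So, with probability tending to one, each of the first $l$ blocks $Q$ of length $q$ has $\|S_Q\|\le Kq$, and $\sum_{t\le lq}\|Y_t-Y_t^{(h)}\|\le\eta\sqrt n$. On this event, \eqref{pos} shows that $T_j$ moves by at most $\eta\sqrt n$ within each block.

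Apply Lemma \ref{Lott} with $x=2\eta\sqrt n$ to the centered block sums of $Y^{(h)}$. Since $\var S_j\le Cj$, we have $\max_{j\le l}P(\|U_j\|>x)\le C\theta/\eta^2+o(1)$. For small $\theta$ we obtain
\[
\limsup_{n\to\infty}P\Big(\max_{j\le\theta n}\|T_j\|>8\eta\sqrt n\Big)\le2P\big(\sqrt\theta\,\|W(1)\|\ge\eta\big)=o(\theta)\qquad(\theta\to0).
\]
By stationarity, $T_{[nt]}/\sqrt n$ is asymptotically equicontinuous, so it converges weakly to $W$. By \eqref{cent} and Lemma \ref{Lmean}, so does $W_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
The real sequence $\|X_t\|^2=\|Y_t\|$ belongs to the class $\mathcal P$ for $H=\R$. We have $\tr\hat V_n=n^{-1}\sum_{t\le n}\|X_t\|^2-\|\bar X_n\|^2$. By Lemmas \ref{Lmean} and \ref{Lconv}, the hypothesis of (1) gives $\sum_nP(\sum_{t\le n}\|X_t\|^2>Kn)<\infty$ for some $K$. Since $\|S_n\|\le\sum_{t\le n}\|X_t\|^2$, (C2) follows.

For (2), both components satisfy Assumption \ref{A}. The norm $\|S_n\|$ equals the Frobenius norm of the Gram matrix $(\langle X_s,X_t\rangle)_{s,t\le n}$, which is the sum of the Gram matrices of the components. So $\|S_n\|$ lies between the maximum and the sum of the corresponding norms for the components, and we can use (C2).
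\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $A_i=(T_{ip}-T_{(i-1)p})/\sqrt p$ for $i\le k$. Let $\hat P_n$ be their empirical distribution and $A_1^\star,\dots,A_k^\star$ the resampled values. For a bounded Lipschitz function $f$ with values in a separable Hilbert space, Lemma \ref{Lcov} gives
\begin{equation}\label{blocks}
\sup_{|i-j|\ge2}|\cov(f(A_i),f(A_j))|=O(\sqrt p\,\gamma_p)\to0 .
\end{equation}

Suppose that (C1) holds. By \eqref{clt} and \eqref{blocks}, $\int f\,d\hat P_n\to Ef(W(1))$ in probability for every real bounded Lipschitz $f$. By uniform integrability this extends to $f=\|\cdot\|^2$. Hence $\delta_n=\mathsf W_2(\hat P_n,\mathcal N(0,C_\infty))\to0$ in probability.

Following Bickel and Freedman \cite{BF}, we couple each $A_i^\star$ optimally with a variable $G_i\sim\mathcal N(0,C_\infty)$, independently for different $i$ given the data. By Doob's inequality, the conditional expectation $E^\star$ satisfies
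\[
E^\star\max_{j\le k}\Big\|\frac1{\sqrt k}\sum_{i\le j}(A_i^\star-E^\star A_i^\star-G_i)\Big\|^2\le4\delta_n^2 .
\]
The process $k^{-1/2}\sum_{i\le kt}G_i$ has the law of $W([kt]/k)$. Now consider
\[
\tilde W_n(t)=(kp)^{-1/2}\sum_{i\le kpt}\big(X_i^\star\otimes X_i^\star-S_{kp}/(kp)\big).
\]
At $t=j/k$ it equals $k^{-1/2}\sum_{i\le j}(A_i^\star-E^\star A_i^\star)$. An incomplete block contributes at most
\[
(kp)^{-1/2}\Big(\max_{i,j\le n,\ |i-j|\le p}\|T_i-T_j\|+\|T_{kp}\|/k\Big),
\]
which is $o_P(1)$ by Step 3 above. So $\tilde W_n\Rightarrow^\star W$. Finally,
\[
\sup_t\|W_n^\star(t)-\tilde W_n(t)\|\le\frac{3\max_{j\le kp}\|\Sigma_j^\star\|^2}{(kp)^{3/2}}+\sqrt n\|\bar X_n\|^2+\sqrt n\Big\|\frac{T_n}n-\frac{T_{kp}}{kp}\Big\|=o_P(1)
\]
by Lemma \ref{Lmean} and Step 3.

Suppose that (C1) fails. We can write $e^{-\|x-y\|^2/2}=\langle\phi(x),\phi(y)\rangle$, where the feature map $\phi$ of the Gaussian kernel is $1$-Lipschitz and $\|\phi(x)\|=1$. By \eqref{blocks} and \eqref{Phi},
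\[
E\frac1{k^2}\sum_{i,j\le k}e^{-\|A_i-A_j\|^2/2}\le\frac3k+\Phi(S_p/\sqrt p)+o(1)\to0 .
\]
So for each $L$, with probability tending to one, the conditional probability of $\|A_1^\star-A_2^\star\|>L$ exceeds $1/2$. Apply Lemma \ref{Lrog} conditionally, with $r=k$, $a=0$, $s=L/\sqrt k$ and last summand $0$. It bounds the conditional value of $\Phi(k^{-1/2}\sum_iA_i^\star)$ by $C(k^{-1/2}+L^{-1})$. Hence this value tends to $0$ in probability. In
\[
W_n^\star(1)=\frac1{\sqrt k}\sum_{i\le k}A_i^\star+\sqrt{kp}\,(V-\hat V_n)-\sqrt{kp}\,\bar X^\star\otimes\bar X^\star ,
\]
the second term is fixed given the data, and the third is $o_P(1)$ by Lemma \ref{Lmean}. The claim follows from \eqref{conc}.
\end{proof}

\subsection{Construction of the examples}

Rare long excursions are a classical source of counterexamples, see Davydov \cite{Da}, and so are coboundaries, see \cite{H,GV}. We arrange the excursions so that the dependence can be bounded by an arbitrary monotone rate.

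Below, $l$ runs through $\{2,4,8,\dots\}$. Given weights $w_l\in[0,1]$, put $\tau(x)=\sum_{l\ge x}w_l/l$ and assume $\tau(1)\le1/12$. Let $\xi_t=(L_t,U_t,\varepsilon_t)$ be i.i.d.\ with independent components. Here $\varepsilon_t$ is a random sign, $U_t$ is uniform on $\{0,2\}$, $P(L_t=l)=w_l/l^2$, and $L_t=0$ otherwise.

Call $J_s=\{s,\dots,s+L_s-1\}$ \emph{active} if it is nonempty and meets no $J_u$ with $u\ne s$ and $L_u\ge L_s$. Active intervals are disjoint, and a union bound gives
\begin{equation}\label{act}
P(J_s\text{ is not active}\mid L_s=l)\le2\tau(l).
\end{equation}

\begin{lem}\label{Lbeta}
Let $(X_t)$ be a stationary functional such that $X_t$ is determined by $U_t$, $\varepsilon_t$ and the active interval containing $t$ (or its absence). Then its coefficients of absolute regularity satisfy $\beta_m\le5\tau(m/4)$.
\end{lem}

\begin{proof}
Construct $X^-$ by replacing $(L_u)_{u>m/2}$ with an independent copy, and $X^+$ by replacing $(L_u)_{u\le m/2}$ with another one. Then $(X_t^-)_{t\le0}$ and $(X_t^+)_{t\ge m}$ are independent and have the correct distributions. So $\beta_m$ is at most the probability that one of them differs from the original.

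The first can differ only if an interval containing $0$ has length greater than $m/2$. This has probability at most $\tau(m/2)$.

The variables $(X_t)_{t\ge m}$ depend only on those intervals which meet $[m,\infty)$, or which meet such an interval and are at least as long as it. All these $J_u$ satisfy $u+2L_u>m$. In each of the two configurations, the probability that this inequality holds for some $u\le m/2$ is at most $2\tau(m/4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By Cauchy's condensation test, $\sum\min\{r_m,1/m\}=\infty$, so we may assume $r_m\le1/m$. We will choose
\begin{equation}\label{w}
0\le w_l\le l(r_{4l}-r_{8l})/12 .
\end{equation}
This gives $w_l\le1/48$ and $12\tau(m/4)\le r_m$.

We will also choose $v_l\in\D$ with $v_l\le l$. On an active interval of length $l$, let $b_t=l/v_l$ at the first $v_l$ points and $b_t=0$ at the others. Outside the active intervals let $b_t=1$. Define
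\[
X_t=\varepsilon_t\sqrt{U_t+b_t}.
\]
Then $EX_0=0$ and $V=2$, and for $a\ge1$
\begin{equation}\label{mom}
Eb_0^a\le1+\sum_l\frac{w_l}l\Big(\frac l{v_l}\Big)^{a-1}.
\end{equation}

\emph{Dependence.} Lemma \ref{Lbeta} gives $\beta_m\le r_m$. Let $\tilde b_0$ be the value of $b_0$ after setting $L_u=0$ for $|u|>m$. Then $\tilde b_0=b_0$ outside the event $B$ that $m<|u|<2L_u$ for some $u$, and $P(B)\le4\tau(m/2)$.

Both values lie between $0$ and $1+\sum_{s\le0}\zeta_s$, where $\zeta_s=\sum_l(l/v_l)1\{L_s=l,\ v_l>|s|\}$. The terms with $s\ge-m$ are independent of $B$ and have total mean at most $\tau(1)$. The others have total mean at most $\tau(m)$. Hence $E|b_0-\tilde b_0|\le6\tau(m/2)$. Since $|\sqrt x-\sqrt y|\le|x-y|$ for nonnegative integers, we get $d_m\le12\tau(m/2)\le r_m$.

\emph{Limit theorems.} Put $R_t=\sum_{i=s}^t(b_i-1)$ if $t$ lies in the active interval $J_s$, and $R_t=0$ outside the active intervals. Then $0\le R_t\le L_s$ on $J_s$, and $R_t$ vanishes at the last point of $J_s$. Thus
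\[
T_j=\sum_{t\le j}(X_t^2-2)=\sum_{t\le j}(U_t-1)+R_j-R_0 .
\]
The $X_t$ are martingale differences. So $E\max_{j\le n}\Sigma_j^2/j=O(\log n)$ by Doob's inequality, and $E(\bar X^\star)^2=O(1/n)$. The estimated means are therefore negligible, and $W_n(1)$ is asymptotically standard normal.

If $w_l\to0$, then $x^2P(L_0>x)\to0$, and so $\max_{j\le n}R_j\le\max\{L_s:J_s\ni0\}+\max_{1\le s\le n}L_s=o_P(\sqrt n)$, where an empty maximum is $0$. In this case $T_{[nt]}/\sqrt n$ and $W_n$ converge to a standard Brownian motion by Donsker's theorem.

\emph{Bootstrap.} Let $w_l\to0$ and put
\[
\mathcal L_n=\{l:\ v_l\le p,\ 16p\le l\le\sqrt n\},\qquad\Lambda_n=\sum_{l\in\mathcal L_n}w_l .
\]
We claim that $\Lambda_n\to\infty$ implies $|W_n^\star(1)|\to\infty$ in probability.

Let $B_1,\dots,B_k$ be the block sums of $X_t^2$, with mean $\bar B$. With probability tending to one, $\bar B\le4p$. Consider an active $J_s$ with $1\le s\le(k-1)p$ and $L_s\in\mathcal L_n$. Its values $b_t$ add up to $L_s$ and are concentrated on at most two blocks. So one of these blocks has $B_i-\bar B\ge L_s/4$. Different active intervals give different blocks. Therefore
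\[
\hat\sigma^2:=\frac1{kp}\sum_{i\le k}(B_i-\bar B)^2\ge\frac1{16}\cdot\frac1{kp}\sum_{s=1}^{(k-1)p}L_s^2\,1\{L_s\in\mathcal L_n,\ J_s\text{ active}\}.
\]
Without the restriction to active intervals, the last normalized sum has mean $(1-1/k)\Lambda_n$ and variance at most $(kp)^{-1}\sum_{l\le\sqrt n}l^2=O(1)$. By \eqref{act}, the inactive intervals contribute a mean of at most $2\tau(16p)\Lambda_n=o(\Lambda_n)$. So $\hat\sigma\to\infty$ in probability.

The sequential limit theorem gives $\max_i|B_i-\bar B|=o_P(\sqrt n)$. By Lindeberg's theorem, $\sum_i(B_i^\star-\bar B)/(\hat\sigma\sqrt{kp})\Rightarrow^\star\mathcal N(0,1)$. This proves the claim.

\emph{Part (1).} The right-hand sides of \eqref{w} have an infinite sum, because
\[
\infty=\sum_llr_{4l}\le2\sum_ll(r_{4l}-r_{8l}).
\]
So we can choose $w_l\to0$ with $\sum w_l=\infty$. Pick $2=l_0<l_1<\dots$ in $\D$ with $\sum_{l_i\le l<l_{i+1}}w_l\in[i,i+1]$. Put $v_l=l_{i-1}$ for $l_i\le l<l_{i+1}$, where $l_{-1}=1$. By \eqref{mom}, $Eb_0^2\le1+\sum_i(i+1)2^{-i}<\infty$.

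For large $n$ let $\bar p_n=l_j-1$, where $j$ is the largest index with $l_{j+1}\le\sqrt n$. If $p\le\bar p_n$ and $l_{i-1}\le p<l_i$, then all but at most four of the lengths $l\in[l_i,l_{i+1})$ belong to $\mathcal L_n$. Thus $\Lambda_n\ge i-1\to\infty$.

\emph{Part (2).} For $r_m=1/m$, the upper bound in \eqref{w} is $1/96$. For $l=2^j$ take $w_l=j^{-1/2}/96$ and $v_l=2^{j-[j^{3/4}]}$. All moments are finite by \eqref{mom}. Let $i=\log_2p$. For large $n$, the set $\mathcal L_n$ contains every $2^j$ with $i+4\le j\le i+i^{3/4}-1$. Hence $\Lambda_n\ge ci^{1/4}\to\infty$ for some $c>0$.

\emph{Part (3).} Take $w_l=1/96$ and $v_l=1$. Let $l$ be the smallest length with $l\ge\sqrt n$. The probability that $L_s=l$ for some $1\le s\le n$ is at least $1-e^{-1/384}$. By \eqref{act}, the probability that such an interval is inactive tends to $0$. So $W_n$ has a jump of size at least $1/2$ with probability bounded away from $0$.
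\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Take $w_l=1/(12l)$ and let $(e_i)$ be the standard basis of $\ell^2$. Outside the active intervals put $X_t=0$. For $t$ in an active interval $J_s$ of length $l$, put
\[
X_t=\varepsilon_tl^{1/4}e_{t-s+1}\quad\text{(first sequence)},\qquad X_t=\varepsilon_tl^{1/4}e_l\quad\text{(second sequence)}.
\]
In both cases $E\|X_0\|^4\le\sum_lw_l<\infty$, and $\beta_m=O(m^{-2})$ by Lemma \ref{Lbeta}. So Assumption \ref{A} holds with $(X_t)$ as the underlying sequence.

The active interval containing $0$, if there is one, contributes at most $l^{3/2}$ to $\tr S_n$, where $l$ is its length. This variable has mean at most $\sum_lw_ll^{1/2}<\infty$, so it does not affect (C2).

For the first sequence, an active $J_s$ with $1\le s\le n$ contributes at most $L_s$ to $\|S_n\|$, and $EL_0^2=\sum_lw_l<\infty$. For the second sequence and $u=(u_i)\in\ell^2$, it contributes at most $L_s^{3/2}u_{L_s}^2$ to $\sum_{t\le n}\langle X_t,u\rangle^2$, and this variable has second moment $\sum_lu_l^4/12<\infty$. By the theorem of Hsu and Robbins \cite{HR}, i.i.d.\ variables $\zeta_s$ with finite variance satisfy $\sum_nP(\zeta_1+\dots+\zeta_n>Kn)<\infty$ for $K>E\zeta_1$. So (C2) holds for the first sequence. It also holds for every one-dimensional projection of the second, and by Corollary \ref{Cor} for every finite-dimensional one.

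Now fix $K$ and let $l$ be the smallest length with $l^{3/2}>Kn$. For large $n$ we have $l\le n/2$. Let $N$ count the active intervals of length $l$ starting in $[1,n/2]$, and put $\lambda=[n/2]P(L_0=l)$, which is of exact order $1/n$. Then $EN\ge\lambda/2$ by \eqref{act}, and $EN^2\le\lambda+\lambda^2$. So $P(N\ge1)\ge c/n$ for some $c>0$.

On this event, $\sum_{t\le n}\|X_t\|^2>Kn$ for the first sequence and $\|S_n\|>Kn$ for the second. Thus (C2) fails for the second sequence. It also fails for the real sequence $\varepsilon_t\|X_t\|$ formed from the first. Theorem \ref{T1}, applied to this real sequence, and Lemma \ref{Lmean} give the divergence of the trace.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BF} P.J. Bickel, D.A. Freedman, Some asymptotic theory for the bootstrap, \emph{Ann. Statist.} 9 (1981), 1196--1217.
\bibitem{B85} R.C. Bradley, On the central limit question under absolute regularity, \emph{Ann. Probab.} 13 (1985), 1314--1325.
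\bibitem{B97} R.C. Bradley, On quantiles and the central limit question for strongly mixing sequences, \emph{J. Theoret. Probab.} 10 (1997), 507--555.
\bibitem{B05} R.C. Bradley, Basic properties of strong mixing conditions. A survey and some open questions, \emph{Probab. Surv.} 2 (2005), 107--144.
\bibitem{C} X. Chen, Limit theorems for functionals of ergodic Markov chains with general state space, \emph{Mem. Amer. Math. Soc.} 139 (1999), no. 664.
\bibitem{Da} Yu.A. Davydov, Mixing conditions for Markov chains, \emph{Theory Probab. Appl.} 18 (1973), 312--328.
\bibitem{DP} H. Dehling, W. Philipp, Almost sure invariance principles for weakly dependent vector-valued random variables, \emph{Ann. Probab.} 10 (1982), 689--701.
\bibitem{DSW} H. Dehling, O.Sh. Sharipov, M. Wendler, Bootstrap for dependent Hilbert space-valued random variables with application to von Mises statistics, \emph{J. Multivariate Anal.} 133 (2015), 200--215.
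\bibitem{De} M. Denker, Uniform integrability and the central limit theorem for strongly mixing processes, in: \emph{Dependence in Probability and Statistics}, Birkh\"auser, Boston, 1986.
\bibitem{DMR} P. Doukhan, P. Massart, E. Rio, The functional central limit theorem for strongly mixing processes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30 (1994), 63--82.
\bibitem{E} P. Erd\H{o}s, On a theorem of Hsu and Robbins, \emph{Ann. Math. Statist.} 20 (1949), 286--291.
\bibitem{GZ} E. Gin\'e, J. Zinn, Necessary conditions for the bootstrap of the mean, \emph{Ann. Statist.} 17 (1989), 684--691.
\bibitem{GV} D. Giraudo, D. Voln\'y, A strictly stationary $\beta$-mixing process satisfying the central limit theorem but not the weak invariance principle, \emph{Stochastic Process. Appl.} 124 (2014), 3769--3781.
\bibitem{H} N. Herrndorf, Stationary strongly mixing sequences not satisfying the central limit theorem, \emph{Ann. Probab.} 11 (1983), 809--813.
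\bibitem{HR} P.L. Hsu, H. Robbins, Complete convergence and the law of large numbers, \emph{Proc. Nat. Acad. Sci. U.S.A.} 33 (1947), 25--31.
\bibitem{IL} I.A. Ibragimov, Yu.V. Linnik, \emph{Independent and Stationary Sequences of Random Variables}, Wolters-Noordhoff, Groningen, 1971.
\bibitem{MPU} F. Merlev\`ede, M. Peligrad, S. Utev, Sharp conditions for the CLT of linear processes in a Hilbert space, \emph{J. Theoret. Probab.} 10 (1997), 681--693.
\bibitem{P} M. Peligrad, On the blockwise bootstrap for empirical processes for stationary sequences, \emph{Ann. Probab.} 26 (1998), 877--901.
\bibitem{PPS} D. Pilavakis, E. Paparoditis, T. Sapatinas, Testing equality of autocovariance operators for functional time series, arXiv:1901.08535 (2019).
\bibitem{RKP} D. Rademacher, J.-P. Kreiss, E. Paparoditis, Frequency domain bootstrap for functional time series, arXiv:2608.25765 (2026).
\bibitem{R} D. Radulovi\'c, The bootstrap of the mean for strong mixing sequences under minimal conditions, \emph{Statist. Probab. Lett.} 28 (1996), 65--72.
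\bibitem{STW} O.Sh. Sharipov, J. Tewes, M. Wendler, Sequential block bootstrap in a Hilbert space with application to change point analysis, \emph{Canad. J. Statist.} 44 (2016), 300--322.
\bibitem{SW} O.Sh. Sharipov, M. Wendler, Bootstrapping covariance operators of functional time series, arXiv:1904.06721 (2019).
\end{thebibliography}

\end{document}
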